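# A Short Proof of Minimax Rates for Random Features with Operator-Valued Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Mücke showed that spectral regularization with random features attains the minimax rate for operator-valued kernels, whether or not the target lies in the reproducing kernel Hilbert space. We give a short proof of their theorem. A one-step recursion shows that a single weighted perturbation bound compares all the powers of two operators that the analysis needs. One application of Bernstein's inequality supplies this bound, and the same statement covers the sampling of features and the sampling of data. The argument does not branch according to the smoothness of the target: the three regimes for the number of features arise from maximizing a scalar function. It also gives a slightly stronger theorem, with weaker qualification and fewer features for very smooth targets.

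## 1 Introduction

Random features replace a kernel by a Monte Carlo average and thereby make kernel methods affordable on large samples (Rahimi and Recht, 2007). For operator-valued kernels they also describe wide neural operators near initialization. In both uses, one wants to know how many features $M$ preserve the accuracy of the exact kernel method on $n$ observations.

For kernel ridge regression (KRR) with scalar kernels, Rudi and Rosasco (2017) gave sufficient feature counts under source and capacity conditions. Lanthaler and Nelsen (2023) treated vector-valued KRR. Nguyen and Mücke (2026a), building on their preprints (2023, 2025), covered general spectral filters, operator-valued kernels, and every smoothness $r>0$ and capacity $b\in[0,1]$ with $2r+b>1$. Later work includes adaptive stopping rules (Nguyen and Mücke, 2026b) and scalar KRR under embedding conditions and heavy-tailed noise (Wang, 2026).

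The proof in Nguyen and Mücke (2026a) rests on 22 propositions, some of them quoted, and nine concentration events. Much of the work goes into comparing powers of an operator with powers of its sampled version. This is done separately for the features and the data, and by different methods for different exponents.

**Contribution.** We replace all of these comparisons by one. If $J,\widehat J\succeq I$ and $s\ge\frac12$, then

$$
\|J^{-1/2}(\widehat J-J)J^{s-1}\|\le\tfrac12
\quad\Longrightarrow\quad
\|\widehat J^{-q}J^{q}\|\le q+2\quad\text{for all } q\in[-\tfrac12,s].
$$

The complete proof consists of five short propositions. It quotes only the Löwner–Heinz inequality and Bernstein's inequalities for vectors and for operators. The original proof uses versions of all three. Table 1 records what the argument gains along the way.

*Table 1: Scope of the results. The parameters $r$ and $b$ are defined in Assumptions 3.2 and 3.3.*

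| Reference | Method | Smoothness | Qualification | Features for $r>1$ |
|---|---|---|---|---|
| Rudi and Rosasco (2017) | KRR | $r\in[\frac12,1]$ | – | – |
| Nguyen and Mücke (2026a) | Spectral | $2r+b>1$ | $r\vee1$ | $p\,n^{\frac{2r}{2r+b}}\log n$ |
| This paper | Spectral | $2r+b>1$ | $r\vee\frac12$ | $n^{\frac{2r+b-1}{2r+b}}\log n$ |

Section 2 fixes the setting, Section 3 states and discusses the theorem, and Section 4 concludes. Appendix A states the three quoted inequalities, and Appendix B contains the proof.

**Notation.** Hilbert spaces are real and separable. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $A\preceq B$ means that $B-A$ is positive semidefinite. We put $f\otimes g=\langle\cdot,g\rangle f$, and write $\vee$ and $\wedge$ for maximum and minimum. The effective dimension of a positive trace-class operator $A$ is $\mathcal N_A(\lambda)=\operatorname{tr}\big(A(A+\lambda)^{-1}\big)$.

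## 2 Mathematical Framework

We work in the setting of Nguyen and Mücke (2026a). The inputs lie in a Banach space $\mathcal U$ and the outputs in a Hilbert space $\mathcal V$. The sample $(u_j,v_j)_{j=1}^n$ is i.i.d. with law $\rho$ and input marginal $\rho_{\mathcal U}$. The target is $G_\rho(u)=\mathbb E[v\mid u]$, and errors are measured in $L^2=L^2(\mathcal U,\rho_{\mathcal U};\mathcal V)$.

**Assumption 2.1 (Kernel).** There are a probability space $(\Omega,\pi)$ and measurable maps $\varphi_1,\dots,\varphi_p:\mathcal U\times\Omega\to\mathcal V$ such that

$$
K(u,\tilde u)=\sum_{i=1}^p\int_\Omega\varphi_i(u,\omega)\otimes\varphi_i(\tilde u,\omega)\,d\pi(\omega).
$$

For each $u$, we have $\sum_i\|\varphi_i(u,\omega)\|_{\mathcal V}^2\le\kappa^2$ for $\pi$-almost every $\omega$.

**Random Feature Approximations.** Draw $\omega_1,\dots,\omega_M$ i.i.d. from $\pi$, independently of the sample. Replacing $\pi$ by their empirical measure gives a kernel $K_M$ with a finite-dimensional reproducing kernel Hilbert space $\mathcal H_M$. Let $K_{M,u}:\mathcal V\to\mathcal H_M$ be the adjoint of evaluation at $u$, and let $\mathcal S_M:\mathcal H_M\to L^2$ be the inclusion.

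On $L^2$, put $X(\omega)=\sum_i\varphi_i(\cdot,\omega)\otimes\varphi_i(\cdot,\omega)$. The integral operators of $K$ and $K_M$ are

$$
\mathcal L=\mathbb E\,X(\omega),\qquad \mathcal L_M=\mathcal S_M\mathcal S_M^*=\frac1M\sum_{m=1}^MX(\omega_m).\tag{2.1}
$$

For fixed features, the covariance operator on $\mathcal H_M$ and its empirical version are

$$
\Sigma_M=\mathcal S_M^*\mathcal S_M=\mathbb E\,K_{M,u}K_{M,u}^*,\qquad\widehat\Sigma_M=\frac1n\sum_{j=1}^nK_{M,u_j}K_{M,u_j}^*.\tag{2.2}
$$

By Assumption 2.1 and Fubini's theorem, almost surely $\operatorname{tr}X(\omega)\le\kappa^2$ and $\|K_{M,u}\|_{HS}^2=\operatorname{tr}K_M(u,u)\le\kappa^2$. Thus (2.1) and (2.2) have the same form. Each pairs a mean with an i.i.d. average of positive operators of trace at most $\kappa^2$.

**Regularization.** A family of regularization functions $\{\phi_\lambda\}_{0<\lambda\le1}$ with qualification $\nu$ and residuals $r_\lambda(t)=1-t\phi_\lambda(t)$ satisfies

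$$
|t\phi_\lambda(t)|\le D,\qquad|\phi_\lambda(t)|\le E/\lambda,\qquad|r_\lambda(t)|\,t^q\le c_q\lambda^q\quad(0\le q\le\nu).\tag{2.3}
$$

Here $t$ ranges over an interval containing the nonzero eigenvalues of $\widehat\Sigma_M$, for instance $(0,1]$ when $\kappa\le1$. The estimator is

$$
F_\lambda^M=\phi_\lambda(\widehat\Sigma_M)\,\frac1n\sum_{j=1}^nK_{M,u_j}v_j.\tag{2.4}
$$

The sum is orthogonal to $\ker\widehat\Sigma_M$, so we may set $\phi_\lambda(0)=0$.

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 3.1 (Data Distribution).** For some $Q,Z>0$ and all integers $l\ge2$, almost surely $\mathbb E[\|v\|_{\mathcal V}^l\mid u]\le\frac12l!\,Z^{l-2}Q^2$.

The case $l=2$ gives $\|G_\rho(u)\|_{\mathcal V}\le Q$.

**Assumption 3.2 (Source Condition).** For some $r,R>0$, we have $G_\rho=\mathcal L^rH$ with $\|H\|_{L^2}\le R$.

**Assumption 3.3 (Effective Dimension).** For some $c_b>0$ and $b\in[0,1]$ with $2r+b>1$, we have $\mathcal N_{\mathcal L}(\lambda)\le c_b\lambda^{-b}$ for all $\lambda>0$.

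Put

$$
s=r\vee\tfrac12,\qquad
\gamma=\begin{cases}1,&r\in(0,\frac12),\\ 1+b(2r-1),&r\in[\frac12,1],\\ 2r+b-1,&r\in(1,\infty).\end{cases}
$$

Then $1\le\gamma<2r+b$. In the middle case the gap equals $(2r-1)(1-b)+b$, which is positive because $2r+b>1$.

**Theorem 3.4.** *Let Assumptions 2.1 and 3.1–3.3 hold, and let $\nu\ge r\vee\frac12$. There are constants $C,\bar C$, depending only on $\kappa,r,b,c_b,R,Q,Z,D,E,c_0,c_s$, with the following property. Let $\delta\in(0,1)$ and $n\ge2$, and take*

$$
\lambda_n=C\,n^{-\frac1{2r+b}}\log^3\tfrac2\delta,\qquad M_n\ge n^{\frac{\gamma}{2r+b}}\log n.
$$

*Then, with probability at least $1-\delta$,*

$$
\|G_\rho-\mathcal S_{M_n}F_{\lambda_n}^{M_n}\|_{L^2}\le\bar C\,n^{-\frac r{2r+b}}\log^{3r}\tfrac2\delta.
$$

As in the original statement, $\lambda_n\le1$ is understood, since the filter is defined only in that range.

### 3.2 Discussion

**Discussion of Theorem 3.4.** The theorem contains the main theorem of Nguyen and Mücke (2026a), which uses the same $\lambda_n$. They assume $\nu\ge r\vee1$ and $n\ge\exp\big(\frac{2r+b}{2r+b-1}\big)>2$. Their feature count has an additional factor $p\tilde C$, and for $r>1$ it has $2r\ge\gamma$ in place of $\gamma$. In our bound, $p$ can enter only through the constants in the assumptions.

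Their error bound has the factor $\log^{3r+1}(1/\delta)$. For $\delta\le\frac12$ it follows from ours, because $\log^{3r}(2/\delta)\le2^{3r+1}\log^{3r+1}(1/\delta)$. For $\delta>\frac12$ it follows with a constant depending on $\delta$, which their statement permits. That dependence is unavoidable as $\delta\to1$: for $K\equiv1$ and $v\equiv1$, the error of KRR is always $\lambda_n/(1+\lambda_n)$.

**Comparison with prior work.** The original proof compares $\mathcal L_M$ with $\mathcal L$ in three cases, compares $\widehat\Sigma_M$ with $\Sigma_M$ in two, and bounds the residual term in two. It needs operator Lipschitz estimates for powers and an interpolation inequality for products. Propositions B.5 and B.6 remove these cases and tools. We also treat the label noise and the misfit of the comparison function as one i.i.d. sum, so the empirical approximation error never has to be estimated.

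Several ingredients come from earlier work.

- The weighted deviation in (B.1) is used for $r\in[\frac12,1]$ by Rudi and Rosasco (2017), who found the exponent $1+b(2r-1)$, and by Nguyen and Mücke (2026a).
- The splitting (B.4) is standard for spectral methods (Bauer et al., 2007; Lin et al., 2020) and also appears in the original proof.
- Spectrally truncated targets appear in Caponnetto and Yao (2010).
- Telescoping a difference of operator powers is a familiar device; see, for example, Dicker et al. (2017).

What we add is the observation that this one weighted deviation controls every required power for every $r$, together with a direct variance bound for it.

## 4 Conclusion

Sampling features and sampling data perturb the learning problem in the same way, and one comparison of operator powers handles both. This gives the theorem of Nguyen and Mücke by a single argument for misspecified, well-specified and very smooth targets. For $r>1$ and $b<1$ it also lowers the sufficient number of features by a power of $n$. We do not claim that this number is necessary.

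## A Additional Material

The proof quotes three standard inequalities.

**Fact A.1 (Löwner–Heinz; Heinz, 1951).** *If $0\preceq A\preceq B$ and $\theta\in[0,1]$, then $A^\theta\preceq B^\theta$.*

**Fact A.2 (Bernstein for vectors; Caponnetto and De Vito, 2007, Proposition 2).** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. in a Hilbert space, with $\mathbb E\|\xi\|^l\le\frac12l!\,B^{l-2}\sigma^2$ for all integers $l\ge2$. With probability at least $1-\delta$,*

$$
\Big\|\frac1n\sum_j\xi_j-\mathbb E\xi\Big\|\le4\Big(\frac Bn+\frac\sigma{\sqrt n}\Big)\log\frac2\delta.
$$

The reference assumes centered moments and has the constant $2$. Centering at most doubles $B$ and $\sigma$.

**Fact A.3 (Bernstein for operators; Tropp, 2015, Theorem 7.3.1; see also Minsker, 2017).** *Let $Y,Y_1,\dots,Y_m$ be i.i.d. Hilbert–Schmidt operators and let $d\ge1$. Suppose that $\|Y\|\le B$ almost surely, $\|\mathbb EYY^*\|\vee\|\mathbb EY^*Y\|\le\sigma^2$, and $\operatorname{tr}\mathbb EYY^*\le d\sigma^2$. Then, for $\varepsilon>0$,*

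$$
\mathbb P\Big(\Big\|\frac1m\sum_iY_i-\mathbb EY\Big\|>\varepsilon\Big)\le12d\,\exp\Big(-\frac{m\varepsilon^2/2}{\sigma^2+2B\varepsilon/3}\Big).
$$

For matrices, this is Tropp's theorem with the variance bounds $m\mathbb EYY^*$ and $m\mathbb EY^*Y$, after raising the top eigenvalue of the first to $m\sigma^2$. The intrinsic dimension is then at most $3d$. For the small $\varepsilon$ that he excludes, the right side exceeds $1$. The operator case follows by compressing to increasing finite-dimensional subspaces, which preserves the hypotheses.

## B Proofs

**Notation.** The assumptions of Theorem 3.4 are in force, and $\lambda\in(0,1]$ is fixed. The symbol $\lesssim$ hides a constant depending only on the quantities listed in that theorem. We put $N=(4c_b+2)\lambda^{-b}$ and

$$
P=I+\mathcal L/\lambda,\qquad P_M=I+\mathcal L_M/\lambda,\qquad T=I+\Sigma_M/\lambda,\qquad\widehat T=I+\widehat\Sigma_M/\lambda.
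$$

These four operators have their spectra in $[1,1+\kappa^2/\lambda]$. The norm of a vector is that of the space containing it.

### B.1 Proof Organization and Error Decomposition

For bounded self-adjoint $J,\widehat J\succeq I$, we say that $\widehat J$ is *close to* $J$ if

$$
\|J^{-1/2}(\widehat J-J)J^{s-1}\|\le\tfrac12.\tag{B.1}
$$

Proposition B.5 shows that closeness implies

$$
\|\widehat J^{-q}J^q\|\le q+2\qquad\text{for all }q\in[-\tfrac12,s].\tag{B.2}
$$

Proposition B.6 shows that sampling produces close operators with high probability. The proofs of these two propositions do not use Sections B.2–B.4.

Take a singular value decomposition $\mathcal S_Me_k=\sqrt{\mu_k}f_k$, so that $\Sigma_Me_k=\mu_ke_k$ and $\mathcal L_Mf_k=\mu_kf_k$. We compare the estimator with the truncated target

$$
F=\sum_{\mu_k>\lambda}\mu_k^{-1/2}\langle G_\rho,f_k\rangle\,e_k\in\mathcal H_M,
$$

which depends on the features but not on the sample. The error splits into an approximation error and an estimation error:

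$$
\|G_\rho-\mathcal S_MF_\lambda^M\|\le\|G_\rho-\mathcal S_MF\|+\|\mathcal S_M(F_\lambda^M-F)\|.\tag{B.3}
$$

### B.2 Bounding the Approximation Error

**Proposition B.1.** *If $P_M$ is close to $P$, then*

$$
\|G_\rho-\mathcal S_MF\|\lesssim\lambda^r,\qquad\sqrt\lambda\,\|T^{1/2-s}F\|\lesssim\lambda^r,\qquad\|F\|\lesssim\lambda^{-b/2}.
$$

*Proof.* Let $h=P_M^{-s}G_\rho$. Since $(t/\lambda)^r\le(1+t/\lambda)^s$ for $t\ge0$, (B.2) gives

$$
\|h\|\le\|P_M^{-s}P^s\|\,\|P^{-s}\mathcal L^r\|\,R\le(s+2)R\lambda^r.
$$

The function $G_\rho-\mathcal S_MF$ is the projection of $P_M^sh$ onto the spectral subspace of $\mathcal L_M$ for $[0,\lambda]$. Its norm is therefore at most $2^s\|h\|$. Next,

$$
\lambda\|T^{1/2-s}F\|^2=\sum_{\mu_k>\lambda}\frac{\lambda+\mu_k}{\mu_k}\langle h,f_k\rangle^2\le2\|h\|^2.
$$

Finally, $\|F\|\le\|T\|^{s-1/2}\|T^{1/2-s}F\|\lesssim\lambda^{r-s}$, and $s-r\le b/2$ because $2r+b>1$. ∎

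### B.3 Bounding the Estimation Error

Define

$$
\xi(u,v)=(\Sigma_M+\lambda)^{-1/2}K_{M,u}\big(v-F(u)\big),\qquad\zeta=\frac1n\sum_{j=1}^n\xi(u_j,v_j).
$$

Then $\frac1n\sum_jK_{M,u_j}v_j=\widehat\Sigma_MF+\sqrt\lambda\,T^{1/2}\zeta$, so (2.4) gives

$$
F_\lambda^M-F=\sqrt\lambda\,\phi_\lambda(\widehat\Sigma_M)T^{1/2}\zeta-r_\lambda(\widehat\Sigma_M)F.\tag{B.4}
$$

**Proposition B.2.** *If $\widehat T$ is close to $T$, then*

$$
\|\mathcal S_M(F_\lambda^M-F)\|\lesssim\|\zeta\|+\sqrt\lambda\,\|T^{1/2-s}F\|.
$$

*Proof.* By (B.2) with $q=\frac12$, every $x\in\mathcal H_M$ satisfies $\|\mathcal S_Mx\|\le\sqrt\lambda\|T^{1/2}x\|\lesssim\sqrt\lambda\|\widehat T^{1/2}x\|$. By (B.4),

$$
\begin{aligned}
\sqrt\lambda\,\widehat T^{1/2}(F_\lambda^M-F)
={}&\big[\lambda\widehat T\phi_\lambda(\widehat\Sigma_M)\big]\big[\widehat T^{-1/2}T^{1/2}\big]\zeta\\
&-\big[\widehat T^{s}r_\lambda(\widehat\Sigma_M)\big]\big[\widehat T^{1/2-s}T^{s-1/2}\big]\sqrt\lambda\,T^{1/2-s}F.
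\end{aligned}
$$

By (2.3) and $\nu\ge s$, the first brackets in the two terms have norms at most $D+E$ and $2^s(1\vee c_0\vee c_s)$, respectively. The second brackets are bounded by (B.2). ∎

**Proposition B.3.** *Fix features for which $P_M$ is close to $P$ and $\mathcal N_{\Sigma_M}(\lambda)\le N$. If $n\ge\lambda^{-(2r+b)}\log^2\frac2\delta$, then $\|\zeta\|\lesssim\lambda^r$ with probability at least $1-\delta/3$.*

*Proof.* We use Proposition B.1 throughout. Since $\|(\Sigma_M+\lambda)^{-1/2}\mathcal S_M^*\|\le1$,

$$
\|\mathbb E\xi\|=\|(\Sigma_M+\lambda)^{-1/2}\mathcal S_M^*(G_\rho-\mathcal S_MF)\|\lesssim\lambda^r.
$$

Let $w(u)=\|(\Sigma_M+\lambda)^{-1/2}K_{M,u}\|_{HS}$. Then $w\le\kappa\lambda^{-1/2}$ and $\mathbb Ew^2=\mathcal N_{\Sigma_M}(\lambda)\le N$. Assumption 3.1 and $\|F(u)\|\le\kappa\|F\|$ give, for $l\ge2$,

$$
\mathbb E\|\xi\|^l\le2^{l-1}\,\mathbb E\Big[w^l\big(\tfrac12l!\,Z^{l-2}Q^2+\|F(u)\|^l\big)\Big]\le\tfrac12l!\,B^{l-2}\sigma^2,
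$$

where $B=2\kappa\lambda^{-1/2}(Z+\kappa\|F\|)$ and $\sigma^2=2\,\mathbb E\big[w^2(Q^2+\|F(u)\|^2)\big]$.

Now use $\|F(u)\|\le Q+\|G_\rho(u)-F(u)\|$ and $2r+b>1$ to obtain

$$
B\lesssim\lambda^{-(1+b)/2}\le\lambda^{-(r+b)},\qquad
\sigma^2\le6Q^2N+\frac{4\kappa^2}{\lambda}\|G_\rho-\mathcal S_MF\|^2\lesssim\lambda^{-b}.
$$

By Fact A.2 and the condition on $n$, with probability at least $1-\delta/3$,

$$
\|\zeta-\mathbb E\xi\|\lesssim\Big(\frac{\lambda^{-(r+b)}}n+\frac{\lambda^{-b/2}}{\sqrt n}\Big)\log\frac6\delta\lesssim\lambda^r.\qquad∎
$$

### B.4 Combining the Error Bounds

**Theorem B.4.** *There is a constant $C_1$, depending only on the quantities listed in Theorem 3.4, with the following property. If $\lambda\in(0,1]$, $\delta\in(0,1)$ and*

$$
M\wedge n\ge C_1\lambda^{-\gamma}\log\frac2{\lambda\delta},\qquad n\ge\lambda^{-(2r+b)}\log^2\frac2\delta,\tag{B.5}
$$

*then $\|G_\rho-\mathcal S_MF_\lambda^M\|\lesssim\lambda^r$ with probability at least $1-\delta$.*

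*Proof.* For failure probability $\delta/3$, Proposition B.6 requires $20\kappa^2\Gamma\lambda^{-1}\log(72N/\delta)$ draws, where

$$
\Gamma=\max_{1\le t\le1+\kappa^2/\lambda}t^{2s-2}(t\wedge N).\tag{B.6}
$$

If $s\le1$, then $t\wedge N\le t^{2-2s}N^{2s-1}$, so $\Gamma\le N^{2s-1}$. If $s>1$, then $\Gamma\le N(1+\kappa^2/\lambda)^{2s-2}$. Hence $\Gamma/\lambda\lesssim\lambda^{-\gamma}$, and both $M$ and $n$ meet the requirement when $C_1$ is large enough.

Apply Proposition B.6 to (2.1). With probability at least $1-\delta/3$, the operator $P_M$ is close to $P$ and

$$
\mathcal N_{\Sigma_M}(\lambda)=\mathcal N_{\mathcal L_M}(\lambda)\le4\mathcal N_{\mathcal L}(\lambda)+2\le N.
$$

Condition on such features. Apply Proposition B.6 to (2.2), and apply Proposition B.3. With conditional probability at least $1-2\delta/3$, the operator $\widehat T$ is close to $T$ and $\|\zeta\|\lesssim\lambda^r$. Propositions B.1 and B.2 now bound both terms of (B.3) by a constant times $\lambda^r$. ∎

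*Proof of Theorem 3.4.* Write $a=2r+b$ and $\ell=\log(2/\delta)\ge\log2$. Take $C\ge(\log2)^{-3}$, so that $C\ell^3\ge1$ and $\lambda_n\ge1/n$. Then $\log\frac2{\lambda_n\delta}\le\ell+\log n\le3\ell\log n$. Since $\gamma,a\ge1$,

$$
\lambda_n^{-\gamma}\log\frac2{\lambda_n\delta}\le\frac3{C\ell^2}\,n^{\gamma/a}\log n,\qquad\lambda_n^{-a}\ell^2\le\frac n{C\ell}.
$$

The quantity $n^{\gamma/a}\log n$ is at most $M_n$ by hypothesis, and at most $n/(1-\gamma/a)$ because $\gamma<a$. So (B.5) holds for a sufficiently large $C$, independent of $n$ and $\delta$. Theorem B.4 bounds the error by a constant times $\lambda_n^r=C^rn^{-r/a}\ell^{3r}$. ∎

### B.5 Technical Inequalities

**Proposition B.5.** *If $\widehat J$ is close to $J$, then $\frac12J\preceq\widehat J\preceq\frac32J$, and (B.2) holds.*

*Proof.* For $q\le s$ we have $\|J^{q-s}\|\le1$, so (B.1) remains true with $q$ in place of $s$. The choice $q=\frac12$ gives $\frac12J\preceq\widehat J\preceq\frac32J$.

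Put $g(q)=\|\widehat J^{-q}J^q\|$. Applying Fact A.1 to $\widehat J^{-1}\preceq2J^{-1}$ and to $\widehat J\preceq2J$ gives $\widehat J^{-2q}\preceq2J^{-2q}$ for $|q|\le\frac12$. Hence $g(q)\le\sqrt2\le q+2$ on $[-\frac12,\frac12]$.

For $\frac12<q\le s$, write $J^q=\widehat JJ^{q-1}+(J-\widehat J)J^{q-1}$. Then

$$
\widehat J^{-q}J^q=\widehat J^{-(q-1)}J^{q-1}+\widehat J^{-(q-1/2)}\,\big[\widehat J^{-1/2}J^{1/2}\big]\,\big[J^{-1/2}(J-\widehat J)J^{q-1}\big].
$$

The three factors of the last term have norms at most $1$, $\sqrt2$ and $\frac12$. Thus $g(q)\le g(q-1)+1$. Since $[-\frac12,\frac12]$ has length one, induction gives (B.2). ∎

### B.6 Concentration Inequalities

**Proposition B.6.** *Let $X,X_1,\dots,X_m$ be i.i.d. positive operators with $\operatorname{tr}X\le\kappa^2$ almost surely. Put $A=\mathbb EX$ and $\widehat A=\frac1m\sum_iX_i$, and suppose that $\mathcal N_A(\lambda)\le N$. With $\Gamma$ as in (B.6), let*

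$$
m\ge20\,\kappa^2\,\Gamma\,\lambda^{-1}\log(24N/\delta).
$$

*Then, with probability at least $1-\delta$, the operator $\widehat J=I+\widehat A/\lambda$ is close to $J=I+A/\lambda$, and $\mathcal N_{\widehat A}(\lambda)\le4\mathcal N_A(\lambda)+2$.*

*Proof.* **Step 1: Closeness.** Put $Y=\lambda^{-1}J^{-1/2}XJ^{s-1}$ and define $Y_i$ likewise. The operator in (B.1) is $\frac1m\sum_iY_i-\mathbb EY$. Let $\sigma^2=2\kappa^2\Gamma/\lambda$. Since $N\ge1$, definition (B.6) and the spectral theorem give

$$
\Gamma\ge1,\qquad J^{2s-2}\preceq\Gamma I,\qquad J^{2s-2}\preceq\Gamma\,(J^{-1}+N^{-1}I).\tag{B.7}
$$

The first two bounds, together with $X^2\preceq\kappa^2X$, yield

$$
\|Y\|\le\frac{\kappa^2\sqrt\Gamma}\lambda\le\frac{\sigma^2}2,\qquad
\mathbb EYY^*\preceq\frac{\kappa^2\Gamma}{\lambda^2}AJ^{-1}=\frac{\sigma^2}2A(A+\lambda)^{-1}.
$$

In particular, $\|\mathbb EYY^*\|\le\sigma^2$ and $\operatorname{tr}\mathbb EYY^*\le N\sigma^2$.

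For the other variance, let $W=\mathbb E[X(A+\lambda)^{-1}X]$. Using $X^2\preceq\kappa^2X$ again,

$$
W\preceq\lambda^{-1}\mathbb EX^2\preceq\kappa^2J,\qquad
\|W\|\le\operatorname{tr}\big((A+\lambda)^{-1}\mathbb EX^2\big)\le\kappa^2N.
$$

Since $\lambda\,\mathbb EY^*Y=J^{s-1}WJ^{s-1}$, the third bound in (B.7) gives

$$
\lambda\|\mathbb EY^*Y\|=\|W^{1/2}J^{2s-2}W^{1/2}\|\le\Gamma\Big(\|J^{-1/2}WJ^{-1/2}\|+\frac{\|W\|}N\Big)\le2\kappa^2\Gamma=\lambda\sigma^2.
$$

Apply Fact A.3 with $B=\sigma^2/2$, $d=N$ and $\varepsilon=\frac12$. It shows that (B.1) fails with probability at most $12N\exp\big(-m/(10\sigma^2)\big)\le\delta/2$.

**Step 2: Effective dimension.** The variables $y_i=\kappa^{-2}\operatorname{tr}(X_iJ^{-1})$ lie in $[0,1]$, where $e^y\le1+2y$. Hence $\mathbb E\exp(\sum_iy_i)\le\exp(2m\,\mathbb Ey_1)$. By Markov's inequality, $\sum_iy_i\le2m\,\mathbb Ey_1+\log(2/\delta)$ with probability at least $1-\delta/2$. Multiplying by $\kappa^2/(m\lambda)$ and using the condition on $m$ gives

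$$
\operatorname{tr}\big(\widehat A(A+\lambda)^{-1}\big)\le2\mathcal N_A(\lambda)+1.
$$

On the event of Step 1, Proposition B.5 gives $(\widehat A+\lambda)^{-1}\preceq2(A+\lambda)^{-1}$. On the intersection of the two events, therefore, $\mathcal N_{\widehat A}(\lambda)\le4\mathcal N_A(\lambda)+2$. ∎
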